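# THE INVERSE FRACTIONAL MATCHING PROBLEM BY CYCLE REVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Liu and Ma proved that the inverse fractional matching problem, under the $l_1$ norm and with bounded weight changes, is solvable in strongly polynomial time. We give a short direct proof. The problem is to minimize the total violation of some inequalities attached to the arcs of a network. Reversing a directed cycle changes this objective only by a constant, so we reverse cycles until nothing is violated. On a graph with $m$ edges, at most $8m$ runs of Dijkstra's algorithm either detect infeasibility or give optimal primal and dual solutions. The proof also covers the inverse symmetric transportation problem.

## 1. Introduction

Inverse network optimization goes back to the work of Burton and Toint [5] on shortest paths. Zhang and Liu [13] gave a general linear programming model, and Ahuja and Orlin [3] treated several inverse flow problems by combinatorial arguments. See [9] for a survey and [7] for recent work on min-max formulae.

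The inverse fractional matching problem was solved by Zhang, Liu and Ma [14]. They pass to the dual problem, turn it into an undirected and then a directed circulation problem, and call a strongly polynomial minimum cost flow algorithm. Five lemmas and a case analysis of complementary slackness then lead back to an optimal primal solution [14, Theorem 3]. One may also combine the variable splitting of Hochbaum [10] with the theory of dual network flow problems [1], but this again rests on flow duality and a minimum cost flow algorithm.

In this paper we solve the primal problem directly and need neither of these tools. Optimality follows from the identity $(-z)^+=z^+-z$, where $z^+=\max\{z,0\}$. Strong polynomiality follows because each arc is inserted once. We quote only two results. One is complementary slackness for the forward problem, which serves, as in [14], to set up the model. The other is that Dijkstra's algorithm finds shortest paths from one node in $O(m+n\log n)$ operations in a directed graph with $n$ nodes, $m$ arcs and nonnegative lengths [8].

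The ingredients have earlier sources. Splitting nodes and averaging are used in [10, 14]. The update in Lemma 3 is the one used to solve difference constraints incrementally [6, 12]. Rewriting an objective as a constant plus nonnegative terms is familiar from roof duality [4]. In flow language, our procedure is a version of the successive shortest path method [2, Chapter 9], and its time bound is known for unit capacity flows and related problems [11]. Our contribution is the short proof, and we do not claim a new flow algorithm.

Section 2 describes the inverse problem by a network, and Section 3 solves it. Section 4 reads off the dual solution and recovers Theorem 3 of [14]. Section 5 treats symmetric transportation. We write $[ij]$ for an undirected edge and $(v,w)$ for an arc, and we put $\infty\cdot0=0$.

Let $G=(V,E)$ be a loopless graph with $n$ nodes, $m$ edges and real weights $c_e$, and let $E_i$ be the set of edges at node $i$. The fractional matching problem is

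(PFM)
$$\text{Min}\ \sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad\sum_{e\in E_i}x_e=1\quad\forall i\in V,\qquad x\ge0.$$

## 2. The inverse problem and its network

We are given feasible solutions $x^1,\dots,x^r$ of (PFM) and real bounds $\varepsilon_e\ge0$. We seek weights $c^*$ that make every $x^k$ optimal, obey $|c^*_e-c_e|\le\varepsilon_e$ for all $e$, and minimize $\sum_e|c^*_e-c_e|$. The further assumptions of [14], that the $x^k$ are basic and $0<\varepsilon_e\le c_e$, will not be needed.

Let $S$ be the union of the supports of the $x^k$. By complementary slackness, all the $x^k$ are optimal for $c^*$ if and only if some $u\in\mathbb R^V$ satisfies $u_i+u_j\le c^*_e$ for every $e=[ij]$, with equality on $S$. Writing $c^*=c+\alpha-\beta$ gives the model of [14]:

(IFM)
$$\begin{aligned}
\text{Min}\quad&\sum_{e\in E}(\alpha_e+\beta_e)\\
\text{s.t.}\quad&u_i+u_j=c_e+\alpha_e-\beta_e,&&\forall e=[ij]\in S,\\
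&u_i+u_j\le c_e+\alpha_e,&&\forall e=[ij]\notin S,\\
&0\le\alpha_e,\beta_e\le\varepsilon_e,&&\forall e\in E.
\end{aligned}$$

Here $\beta_e=0$ for $e\notin S$, since lowering such a weight never helps.

For fixed $u$, the smallest nonnegative $\alpha,\beta$ meeting the first two constraints are

$$\alpha_e=(u_i+u_j-c_e)^+\quad(e\in E),\qquad\beta_e=(c_e-u_i-u_j)^+\quad(e\in S).\tag{1}$$

So (IFM) amounts to minimizing $F(u)=\sum_{e=[ij]}\varphi_e(u_i+u_j-c_e)$, where $\varphi_e$ is the convex function

$$\varphi_e(z)=\begin{cases}z^++\infty\cdot(z-\varepsilon_e)^+,&e\notin S,\\ z^++\infty\cdot(z-\varepsilon_e)^++(-z)^++\infty\cdot(-z-\varepsilon_e)^+,&e\in S.\end{cases}$$

The value $F(u)$ is finite exactly when (1) gives a feasible solution.

We represent the terms of $F$ by arcs. In a *network*, each arc $a=(v,w)$ has a length $\ell_a$ and may be present in several copies, even infinitely many. A *potential* is a real function $p$ on the nodes. The *excess* of $a$ is

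$$\delta_a(p)=p(w)-p(v)-\ell_a.$$

We say that $p$ *satisfies* $a$ if $\delta_a(p)\le0$, and that it satisfies a network if it satisfies all its arcs. The *total violation* of a network $M$ is

$$\Phi_M(p)=\sum_{a\in M}\delta_a(p)^+\in[0,\infty],$$

where every copy is counted.

Our network $N$ has two nodes $i',i''$ for each $i\in V$. Each edge $e=[ij]$ contributes the arcs in the table, and also the same arcs with $i$ and $j$ interchanged.

| Type | Arc $a$ | Length $\ell_a$ | Copies $k_a$ | Present for |
|---|---|---|---|---|
| 1 | $(i',j'')$ | $c_e$ | $1$ | $e\in E$ |
| 2 | $(i',j'')$ | $c_e+\varepsilon_e$ | $\infty$ | $e\in E$ |
| 3 | $(j'',i')$ | $-c_e$ | $1$ | $e\in S$ |
| 4 | $(j'',i')$ | $-c_e+\varepsilon_e$ | $\infty$ | $e\in S$ |

We call types 1 and 3 *soft*, and types 2 and 4 *hard*. The rows correspond to the terms of $\varphi_e$, so

$$\Phi_N(p)=\sum_{e=[ij]}\Big[\varphi_e\big(p(j'')-p(i')-c_e\big)+\varphi_e\big(p(i'')-p(j')-c_e\big)\Big].$$

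**LEMMA 1.** *Every value of $2F$ is a value of $\Phi_N$. Conversely, for any potential $p$, the vector*

$$u_i=\big(p(i'')-p(i')\big)/2\tag{2}$$

*satisfies $2F(u)\le\Phi_N(p)$. Hence, if $p$ minimizes $\Phi_N$, then $u$ minimizes $F$.*

PROOF. Given $u$, the potential $p(i'')=u_i$, $p(i')=-u_i$ has $\Phi_N(p)=2F(u)$. Given $p$, formula (2) makes $u_i+u_j$ the mean of $p(j'')-p(i')$ and $p(i'')-p(j')$, and the inequality follows from the convexity of $\varphi_e$. ∎

## 3. Solving problem (IFM) by reversing cycles

The *reverse* of an arc $a=(v,w)$ is the arc $(w,v)$ of length $-\ell_a$. Its excess is $-\delta_a(p)$. To *reverse a directed cycle* $C$ is to replace one copy of each arc of $C$ by its reverse. If $\ell(C)$ denotes the length of $C$, then for every potential $p$,

$$\sum_{a\in C}\delta_a(p)=-\ell(C).\tag{3}$$

**LEMMA 2.** *Reversing a directed cycle $C$ adds the constant $\ell(C)$ to the total violation of every potential.*

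PROOF. For each $a\in C$, one term $\delta_a^+$ is replaced by $(-\delta_a)^+=\delta_a^+-\delta_a$. Now sum over $C$ and use (3). ∎

It is therefore enough to reverse cycles until some potential satisfies every arc. We achieve this one arc at a time.

**LEMMA 3.** *Let $p$ satisfy a network $M$, and let $a=(s,t)$ be a further arc. One run of Dijkstra's algorithm gives a potential $q$ satisfying $M$ such that either*

(a) *$q$ satisfies $a$; or*

(b) *$q$ satisfies the reverse of every arc of a negative cycle $C$ through $a$ in $M+a$, and the same run finds $C$.*

PROOF. By (3), $M$ has no negative cycle. Let $d(v)$ be the distance from $t$ to $v$ in $M$, with $d(v)=\infty$ if there is no path. We find $d$ by running Dijkstra's algorithm with the lengths $-\delta_b(p)\ge0$, $b\in M$, which add $p(t)-p(v)$ to the length of every path from $t$ to $v$. Put

$$q(v)=\min\{p(v),\ p(s)+\ell_a+d(v)\}.\tag{4}$$

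Each arc $b=(v,w)$ of $M$ has $p(w)\le p(v)+\ell_b$ and $d(w)\le d(v)+\ell_b$, so $q$ satisfies $M$. Also $q(t)\le p(s)+\ell_a$.

If $\ell_a+d(s)\ge0$, then $q(s)=p(s)$, and (a) holds.

Otherwise $a$ and a shortest path $P$ from $t$ to $s$ form a negative cycle $C$, and

$$q(s)=p(s)+\ell_a+d(s)\ge q(t)+\ell(P).$$

Thus the excesses under $q$ along $P$ have a nonnegative sum. None is positive, so all are zero. Then (3) gives $\delta_a(q)=-\ell(C)>0$. Every arc of $C$ has nonnegative excess, which is (b). ∎

We can now prove the main result.

**THEOREM 1.** *Given $S$, weights $c$ and bounds $\varepsilon\ge0$, at most $8m$ runs of Dijkstra's algorithm either show that* (IFM) *is infeasible or give an optimal solution. The method takes $O(m(m+n\log n))$ operations and is strongly polynomial for rational data.*

PROOF. Start with $p=0$ and a network $M$ with no arcs. Insert the arcs of $N$ into $M$ one at a time, each with all its copies, taking the hard arcs first. At each insertion apply Lemma 3 and replace $p$ by $q$.

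If case (b) occurs for a hard arc, then $C$ is a negative cycle of hard arcs. By (3) every potential violates one of them, so $\Phi_N\equiv\infty$. By Lemma 1, (IFM) is infeasible, and we stop. If case (b) occurs for a soft arc $a$, we reverse $C$. This removes the only copy of $a$, so $p$ again satisfies $M$.

The final network $M$ arises from $N$ by reversing cycles, so $\Phi_M=\Phi_N+\text{constant}$ by Lemma 2. But $\Phi_M\ge0$ and $\Phi_M(p)=0$. Hence $p$ minimizes $\Phi_N$, with a finite value. By Lemma 1, formulae (2) and (1) give an optimal solution of (IFM).

There are at most $4(|E|+|S|)\le8m$ insertions. We store $M$ by recording, for each inserted arc $a$, the number $f_a$ of its copies that are currently reversed. Each run of Dijkstra's algorithm then involves $2n$ nodes and at most $16m$ arcs. The counters never exceed $8m$. By (4), after $h$ insertions each value of $p$ is a sum of at most $2nh$ terms $\pm\ell_a$. So all numbers have polynomial size. ∎

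In summary, the method is as follows.

*Step 1.* Form $N$ and put $p=0$.

*Step 2.* Insert the hard arcs by Lemma 3. If a negative cycle appears, report infeasibility.

*Step 3.* Insert the soft arcs by Lemma 3, reversing each negative cycle that it returns.

*Step 4.* Compute $u,\alpha,\beta$ from (2) and (1), and output $c^*=c+\alpha-\beta$.

## 4. Obtaining the solution of the dual problem

The inverse problem is now solved. Theorem 3 of [14] also provides an optimal solution of its dual, which is written there as

(DIFM)
$$\begin{aligned}
\text{Min}\quad&D=\sum_{e\in E}\big(c_ey_e+\varepsilon_e\lambda_e+\varepsilon_e\mu_e\big)\\
\text{s.t.}\quad&\sum_{e\in E_i}y_e=0,&&\forall i\in V,\\
&-1-\mu_e\le y_e\le1+\lambda_e,&&\forall e\in S,\\
&0\le y_e\le1+\lambda_e,&&\forall e\notin S,
\end{aligned}$$

with $\lambda,\mu\ge0$ and $\mu_e=0$ for $e\notin S$. Our counters already contain such a solution.

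A *circulation* in $N$ is a real vector $f$ with $0\le f_a\le k_a$ whose inflow equals its outflow at every node. The counters form a circulation, because they start at zero and each reversal sends one unit round a cycle. As the final $p$ satisfies $M$, we also have, for every arc $a$ of $N$,

$$f_a<k_a\ \Rightarrow\ \delta_a(p)\le0,\qquad f_a>0\ \Rightarrow\ \delta_a(p)\ge0.\tag{5}$$

For any circulation $f$, let $f_e^h$ be its mean on the two arcs of type $h$ belonging to $e$, or zero if these are absent. Put

$$y_e=f_e^1+f_e^2-f_e^3-f_e^4,\qquad\lambda_e=f_e^2,\qquad\mu_e=f_e^4.\tag{6}$$

**THEOREM 2.** *Let $f$ be any circulation in $N$ and $p$ any potential such that* (5) *holds. Then* (1)–(2) *give an optimal solution of* (IFM), *and* (6) *gives an optimal solution of* (DIFM).

PROOF. The inequalities of (DIFM) follow from $f\ge0$ and $f_e^1,f_e^3\le1$. Its equations hold because $2\sum_{e\in E_i}y_e$ is the net outflow at $i'$ plus the net inflow at $i''$.

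By (5), $k_a\delta_a(p)^+=f_a\delta_a(p)$ for every $a$. When we sum over $a$, the potentials cancel since $f$ is a circulation. With Lemma 1 this gives

$$2F(u)\le\Phi_N(p)=-\sum_a\ell_af_a=-2D.$$

So both solutions are feasible, and their objective values have sum at most zero. On the other hand, this sum is nonnegative for every feasible pair, because

$$-\sum_ec_ey_e=\sum_{e=[ij]}y_e(u_i+u_j-c_e)\le\sum_ey_e(\alpha_e-\beta_e)\le\sum_e\big(\alpha_e+\beta_e+\varepsilon_e\lambda_e+\varepsilon_e\mu_e\big).$$

Hence both solutions are optimal. ∎

Theorem 2 contains Theorem 3 of [14], which starts from an arbitrary optimal solution $g$ of a circulation problem called (Q) there. That problem places on each $(i',j'')$ three flows $g^1\in[-1,1]$, $g^2\ge0$ and $g^3\le0$, with costs $c_e$, $c_e+\varepsilon_e$ and $c_e-\varepsilon_e$. Outside $S$ it has $g^1\ge0$ and $g^3=0$.

Put $(g^1)^+$, $g^2$, $(-g^1)^+$ and $-g^3$ on our four types of arc. This is a circulation in $N$, and for it (5) says exactly that $p$ satisfies the residual network of $g$. That network has no negative cycle, since a little flow round one would improve $g$. So we may take for $p$ the distances in it from a new source, joined to every node by an arc of length zero. Then (2), (1) and (6) are precisely the vectors $\nu,\alpha,\beta,y,\lambda,\mu$ of [14].

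We have made one small correction here. In [14] the source is joined only to nodes with no entering arc, which does not ensure finite distances.

## 5. Symmetric transportation problem

The symmetric transportation problem is (PFM) with general demands, $\sum_{e\in E_i}x_e=b_i$. The demands occur neither in the dual constraints nor in the complementary slackness conditions. So for given feasible solutions, with $S$ the union of their supports, the inverse problem under the $l_1$ norm with bounds $\varepsilon$ is again (IFM). Theorems 1 and 2 apply to it without change.
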